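# Omniprediction under group constraints with an optimal number of labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor is a single score that can be post-processed, once a task is specified, into a rule as good as the best member of a benchmark class. We determine its sample complexity when the task carries constraints on $K$ groups. For a class of VC dimension $d$ and constraints on selection rates, accuracy $\varepsilon$ requires $\Theta((d+K)/\varepsilon^2)$ examples, of which only $\Theta(d/\varepsilon^2)$ need labels. The label cost is thus that of one unconstrained classifier, however many groups there are. Earlier constructions calibrate within each group, which takes $\Omega(K/\varepsilon^2)$ labels. For constraints on group-wise error rates, the answer is $\Theta((d+K)/\varepsilon^2)$ labels. Finally, under demographic parity, the score can itself be made exactly fair while competing with every fair hypothesis, for losses and non-decomposable measures alike. The proofs rest on a convex order argument showing that a single random ranking can reproduce any mixture of classifiers.

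## 1 Introduction

A risk score is usually trained once and then used by many parties, each with its own costs, capacity and legal obligations. Few of these are known at training time. Omniprediction (Gopalan et al., 2022) asks for a score that serves them all: for every task, a simple post-processing should perform as well as the best rule of a given class. Our goal is to find how much data this takes when the tasks carry fairness constraints.

Without constraints, the picture is nearly complete. The first omnipredictors were built from multicalibration (Hébert-Johnson et al., 2018) and from calibrated multiaccuracy (Gopalan et al., 2023). Okoroafor et al. (2025) then showed that, up to logarithmic factors, omniprediction costs no more than minimizing one loss. Gibbs and Tibshirani (2025) obtained such rates for proper losses without calibration, and Balakrishnan et al. (2025) treated losses evaluated on subgroups.

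With constraints, much less is known. Correcting the best unconstrained hypothesis after training can be far from optimal (Woodworth et al., 2017). Hu et al. (2023) and Globus-Harris et al. (2023), whose works are the closest to ours, proved that suitably calibrated scores avoid this defect. Both require calibration within every group. Such a score reveals the base rates of all $K$ groups, so this route cannot use fewer than order $K/\varepsilon^2$ labels. This is costly when groups are intersections of several attributes. To our knowledge, the optimal sample complexity was open, as was the question of whether the labels must grow with $K$ at all.

These constructions also leave the correction to the user, who must see the sensitive attribute and be willing to act on it. Fair representation learning (Zemel et al., 2013; Madras et al., 2018) aims instead at a score that is fair whatever is done with it. For demographic parity and a known distribution, an ideal score of this kind exists. It transports the regression function to a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Gaucher et al. (2023) proved that its thresholds, which are cutoffs on within-group ranks, are optimal for accuracy and for linear-fractional measures; see also Strack and Yang (2024) and Feng et al. (2026). Using this score requires a good estimate of the regression function, which the agnostic setting does not provide.

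**Contributions.** We make no assumption on the distribution.

1. We learn one within-group ranking whose cutoffs do as well as every member of the class, at that member's own selection rates. With $n$ labelled and $N\ge n$ unlabelled examples, the error is $O(\sqrt{d/n}+\sqrt{K/N})$.
2. For binary decisions with arbitrary objectives and constraints on group-wise error rates, we obtain the error $O(\sqrt{(d+K)/n})$.
3. Under demographic parity, we build an omnipredictor that is itself exactly fair, at the first rate.
4. We prove that each term of these rates is necessary.

The bounds contain no logarithmic factors, which appears to be new even for $K=1$. Our predictors are randomized and take the sensitive attribute as an input.

## 2 Problem setup

Let $(X,S,Y)\in\mathcal X\times[K]\times\{0,1\}$ be the features, the group and the label. Put $Z=(X,S)$ and $p_s=\mathbb P(S=s)$. A classifier is a function $c(Z)\in[0,1]$, read as a probability of acceptance. Its selection rate in group $s$ is $u_s(c)=\mathbb E[c(Z)\mid S=s]$. We fix a benchmark class $\mathcal C$ and assume throughout that suprema are measurable.

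**Assumption 1.** The class $\mathcal C$ contains $0$. There is $d\ge1$ such that, for every finitely supported probability $Q$ and every $r\in(0,1]$, the class contains an $r$-net for $L^1(Q)$ of size at most $(2/r)^d$.

A finite class satisfies this with $d=\max(1,\log_2|\mathcal C|)$. A binary class of VC dimension $v\ge1$ has packing numbers at most $e(v+1)(2e/r)^v$ (Haussler, 1995), so after adding $0$ one may take $d=5v+1$.

A *ranker* is a randomized function $R$ of $Z$ with values in $(0,1]$. Small values mean high priority. A *score* is a randomized function of $Z$ with values in $[0,1]$. The *rearrangement* of $c$ along $R$ is
$$c^R=\mathbf 1\{R\le u_S(c)\}.$$
We evaluate a ranker by
$$\Delta(R)=\sup_{c\in\mathcal C}\mathbb E\big[Y(c-c^R)\big],\qquad \kappa(R)=\sum_s p_sk_s,\quad k_s=\sup_{u\in[0,1]}\big|\mathbb P(R\le u\mid S=s)-u\big|.$$
When both are small, $c^R$ selects nearly the same fraction of each group as $c$, on average over groups, and finds almost as many true positives. So if $c$ meets a budget, quotas or a parity requirement, a cutoff rule on $R$ approximately meets them too and performs as well.

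**Notation.** The letter $C$ denotes a universal constant that may change between lines. Unless stated otherwise, expectations involving a learned predictor are conditional on the training data. For $n\le N$ and $\delta\in(0,1/2)$ we set
$$\varepsilon_1=\sqrt{\frac{d+\log(1/\delta)}{n}},\qquad \varepsilon_2=\sqrt{\frac{K+\log(1/\delta)}{N}},\qquad\varepsilon=\varepsilon_1+\varepsilon_2 .$$
An *initial interval* is a set $(0,u)$ or $(0,u]$ with $u\in[0,1]$. A non-increasing function from $(0,1]$ to $[0,1]$ is a mixture of indicators of initial intervals. We often use that, for any intervals $I_1,\dots,I_K$,
$$\mathbb P(R\in I_S)\le\mathbb E|I_S|+2\kappa(R).\tag{1}$$

## 3 A finite class and a known marginal: a warm-up

We first suppose that the law of $Z$ is known. This case already shows why the number of groups does not affect the number of labels.

**Theorem 1.** Let $|\mathcal C|=M<\infty$. Given the law of $Z$ and $n$ labelled examples, one can build a ranker with $\kappa(R)=0$ such that, with probability at least $1-\delta$,
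$$\Delta(R)\le3\sqrt{\log(M/\delta)/n}.$$

**Discussion.** Ranking each group by $\mathbb E[Y\mid Z]$ gives $\Delta\le0$, by the Hardy–Littlewood inequality. Theorem 1 approaches this guarantee even when most groups contain no labelled example. The difficulty is that the members of $\mathcal C$ may cross arbitrarily, whereas the cutoffs of a ranking are nested. The next lemma resolves this without using labels.

**Lemma 1 (Matching a mixture).** Let $\pi$ be a finitely supported distribution on classifiers. There is a ranker $R^*$, uniform in each group, such that almost surely
$$\sum_c\pi(c)\,\mathbb P\big(R^*\le u_S(c)\mid Z\big)=\sum_c\pi(c)\,c(Z).$$

*Proof.* Work conditionally on $S=s$. Let $U$ be uniform on $(0,1]$, and put
$$A=\sum_c\pi(c)c(Z),\qquad Q(r)=\sum_c\pi(c)\mathbf 1\{r\le u_s(c)\}.$$
Then $\mathbb EA=\mathbb EQ(U)$. Fix $a\in\mathbb R$ and let $t=\mathbb P(A>a)$. Since $\mathbb E[c\,\mathbf 1\{A>a\}]\le\min\{t,u_s(c)\}$,
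$$\mathbb E(A-a)_+\le\sum_c\pi(c)\min\{t,u_s(c)\}-at=\int_0^t(Q(r)-a)\,dr\le\mathbb E(Q(U)-a)_+ .$$
Thus $A$ is below $Q(U)$ in the convex order. Strassen's (1965) theorem states that one can then draw, given $A$, a variable $B$ with the law of $Q(U)$ and with $\mathbb E[B\mid A]=A$. Draw $R^*$ from the law of $U$ given $Q(U)=B$. It is uniform, and $\mathbb E[Q(R^*)\mid Z]=A$. ∎

*Proof of Theorem 1.* Process the examples in order. Before round $t$, let $\pi_t$ be the exponential weights distribution on $\mathcal C$, and let $R_t$ be given by Lemma 1 for $\pi_t$. Give $c$ the payoff
$$g_t(c)=Y_t\big(c(Z_t)-\mathbb P(R_t\le u_{S_t}(c)\mid Z_t)\big)\in[-1,1].$$
The $\pi_t$-average of the payoffs is zero. The standard regret bound therefore gives $\max_c\sum_tg_t(c)\le\sqrt{2n\log M}$.

Let $R=R_\tau$ with $\tau$ uniform on $[n]$. The conditional means of the $g_t(c)$ sum to $n\,\mathbb E[Y(c-c^R)]$. By the Azuma–Hoeffding inequality and a union bound, with probability $1-\delta$ this sum exceeds $\sum_tg_t(c)$ by at most $\sqrt{2n\log(M/\delta)}$ for all $c$. ∎

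**Remark (Barycenter interpretation).** The function $Q$ is the decreasing quantile function of the Wasserstein barycenter of the Bernoulli laws with means $u_s(c)$. The barycenter is taken over hypotheses, inside one group. The inequality in Lemma 1 is the classical fact that comonotone sums are largest in the convex order (Meilijson and Nádas, 1979). Playing against a mixture of competitors is a standard device, used for omniprediction by Okoroafor et al. (2025) and Gibbs and Tibshirani (2025).

## 4 General classes and unknown distributions

We now remove both simplifications.

**Theorem 2 (One ranking for all rate constraints).** Let Assumption 1 hold. There is a learner using at most $2n$ labelled and $2N$ unlabelled examples whose ranker satisfies, with probability at least $1-\delta$,
$$\Delta(R)+\kappa(R)\le C\left(\sqrt{\frac{d+\log(1/\delta)}{n}}+\sqrt{\frac{K+\log(1/\delta)}{N}}\right).$$

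A user needs no further labels. The learner can publish the empirical rates and true positive mass of each member of a net of $\mathcal C$. These are uniformly accurate to $C\varepsilon$, by Lemma 3 and (3) below. The user picks the best admissible entry and takes its rates as cutoffs.

Two changes to the warm-up are needed. First, the ranker of Lemma 1 is no longer computable. We add a second player, who uses unlabelled data to penalize non-uniform ranks, and Lemma 1 then appears only in the analysis. Second, a union bound over a net would lose a logarithm. We avoid it by running exponential weights on a tree, following the chaining algorithms of Cesa-Bianchi and Lugosi (1999) and Cesa-Bianchi et al. (2017).

Consider a finite rooted tree whose leaves all have depth $J$, with $M_j$ nodes at depth $j$. At round $t$, each leaf $a$ receives a random payoff $g_t(a)\in[-1,1]$. A node $v$ of depth $j-1$ weights each child $w$ proportionally to $\exp(\eta_j\sum_{i<t}g_i(w))$. Its own payoff $g_t(v)$ is the weighted average of its children's payoffs. The root thus plays a distribution on the leaves that is determined by the past. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the rounds before $t$.

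**Lemma 2 (Chained weights).** Suppose $0<\eta_j\le1/2$. Let $V_t(v)$ be determined by the past and satisfy $\mathbb E_t(g_t(a)-g_t(b))^2\le V_t(v)$ for all leaves $a,b$ below $v$. Put $H_j=\log(2^jM_j/\delta)$. With probability at least $1-\delta$, every root-to-leaf path $v_0,\dots,v_J$ satisfies
$$\sum_{t=1}^N\mathbb E_t[g_t(v_J)-g_t(v_0)]\le\sum_{j=1}^J\Big(\frac{2H_j}{\eta_j}+\eta_j\sum_{t=1}^NV_t(v_{j-1})\Big).$$

*Proof.* Fix a node $v$ of depth $j-1$ and a child $w$. Let $\omega_t$ be the weights at $v$, and put
$$D_t=g_t(w)-g_t(v),\qquad G_t=\sum_{w'}\omega_t(w')\,e^{\eta_j(g_t(w')-g_t(w))}.$$
We have $G_t=\omega_t(w)/\omega_{t+1}(w)$, so $\prod_tG_t\ge1/M_j$.

The payoff of each child is an average of leaf payoffs, with weights determined by the past. Jensen's inequality gives $\mathbb E_t(g_t(w')-g_t(w))^2\le V_t(v)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_tG_t\le\exp\big(-\eta_j\mathbb E_tD_t+\eta_j^2V_t(v)\big).$$
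Hence $\prod_tG_t\exp(\eta_j\mathbb E_tD_t-\eta_j^2V_t(v))$ has expectation at most one. By Markov's inequality, outside an event of probability $e^{-H_j}$,
$$\eta_j\sum_t\mathbb E_tD_t\le H_j+\log M_j+\eta_j^2\sum_tV_t(v).$$
A union bound over the edges costs $\sum_jM_je^{-H_j}\le\delta$. Summing along the path concludes. ∎

*Proof of Theorem 2.* We may assume that $\varepsilon$ is below a small universal constant, since otherwise the bound is trivial.

*Step 1: preliminary estimates.* Use $N$ unlabelled examples to form the empirical law $\hat P$, the frequencies $\hat p_s$ and the rates $\hat u_s(c)$, the latter set to $0$ in empty groups. Apply Lemma 3 to the classes $\{|c-c'|\}$, $\{\sigma_S\}$ and $\{\sigma_Sc\}$, where $\sigma\in\{\pm1\}^K$. Note also that
$$p_s|\hat u_s(c)-u_s(c)|\le|\hat p_s\hat u_s(c)-p_su_s(c)|+|\hat p_s-p_s|.$$
With probability $1-\delta/4$ we obtain, for some $\varepsilon_0\le C\varepsilon$ and all $c,c'\in\mathcal C$,
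$$\mathbb E|c-c'|\le\|c-c'\|_{L^1(\hat P)}+\varepsilon_0,\qquad\sum_s|\hat p_s-p_s|\le\varepsilon_0,\tag{2}$$
$$\mathbb E|\hat u_S(c)-u_S(c)|\le\varepsilon_0.\tag{3}$$
We fix a first sample with these properties.

*Step 2: the two players.* The game lasts $N$ rounds. Round $t$ uses a fresh example, which is labelled when an independent coin $B_t\sim\mathrm{Bernoulli}(n/N)$ equals $1$. More than $2n$ labels are requested with probability at most $e^{-n/3}\le\delta/4$, in which case the learner stops and returns a uniform rank. In each round the learner chooses a ranker and draws from it the rank $R_t$ of $Z_t$.

Player $i\in\{1,2\}$ uses a tree of depth $J_i=\lceil\log_2(1/\varepsilon_i)\rceil$ and the rates $\eta_j=2^{j/2}\varepsilon_i$. These satisfy $\sum_{j\le J_i}\eta_j\le5\sqrt{\varepsilon_i}\le1/2$.

The root of the first tree is the classifier $0$. Its nodes at depth $j\ge1$ form a $4^{-j}$-net of $\mathcal C$ in $L^1(\hat P)$, to which we add $0$. Each node is attached to a nearest node of the previous level, and nodes with no descendant at depth $J_1$ are removed. A leaf $a$ receives $\gamma_t(a)$, where
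$$\gamma_t(c)=B_tY_t\big(c(Z_t)-\mathbf 1\{R_t\le\hat u_{S_t}(c)\}\big).$$

In the second tree, a node of depth $j\ge1$ consists of a sign vector $\sigma\in\{\pm1\}^K$ and dyadic intervals $I_1,\dots,I_K\subset(0,1]$ of length $2^{-j}$. Its children keep $\sigma$ and halve every interval. A leaf whose intervals have right endpoints $u_1,\dots,u_K$ receives
$$\sigma_{S_t}\big(\mathbf 1\{R_t\le u_{S_t}\}-u_{S_t}\big).$$

Put $m_1=n$ and $m_2=N$. At confidence level $\delta/4$, tree $i$ has $H_j\le Cj\,m_i\varepsilon_i^2$.

*Step 3: the learner's move.* Let $\pi_t$ and $\pi_t'$ be the distributions played by the two roots. For each $z=(x,s)$, the learner gives the rank a law on $(0,1]$ whose distribution function $F$ minimizes
$$\Big(\sum_c\pi_t(c)\big[c(z)-F(\hat u_s(c))\big]\Big)_++\sum_{\sigma,u}\pi_t'(\sigma,u)\,\sigma_s\big[F(u_s)-u_s\big].\tag{4}$$
This is a finite linear program.

Compare with the ranker $R^*$ that Lemma 1 gives for $\pi_t$ under the true law of $Z$. For $R^*$, the second term of (4) has mean zero by uniformity. The first has mean at most $\sum_c\pi_t(c)\mathbb E|u_S(c)-\hat u_S(c)|\le\varepsilon_0$. The pointwise minimizer does at least as well. Since $Yx\le x_+$ for all real $x$, the payoffs $g_t^{(1)},g_t^{(2)}$ of the two roots satisfy
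$$\frac Nn\,\mathbb E_tg_t^{(1)}+\mathbb E_tg_t^{(2)}\le\varepsilon_0.\tag{5}$$
The output $R$ applies the ranker of a uniformly chosen round. Write $\kappa=\kappa(R)$.

*Step 4: variances.* Let $v$ be a node of depth $j$ in the first tree, with classifier $c_v$, and let $a$ be a leaf below it. Then $\|a-c_v\|_{L^1(\hat P)}\le2\cdot4^{-j}$. By (2) and Markov's inequality under $\hat P$,
$$\mathbb E|a-c_v|\le2\cdot4^{-j}+\varepsilon_0,\qquad\mathbb P\big(|\hat u_S(a)-\hat u_S(c_v)|>2^{-j}\big)\le2\cdot2^{-j}+\varepsilon_0 .$$
Outside the latter event, the indicators in $\gamma_t(a)$ and $\gamma_t(c_v)$ can differ only when $|R_t-\hat u_{S_t}(c_v)|\le2^{-j}$. For two leaves $a,b$ below $v$,
$$(\gamma_t(a)-\gamma_t(b))^2\le2|\gamma_t(a)-\gamma_t(c_v)|+2|\gamma_t(b)-\gamma_t(c_v)|.$$
We may therefore take
$$V_t(v)=\frac{4n}{N}\Big(4\cdot2^{-j}+2\varepsilon_0+\mathbb P_t\big(|R_t-\hat u_{S_t}(c_v)|\le2^{-j}\big)\Big).$$
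In the second tree we may take $V_t(v)=2\big(2^{-j}+\mathbb P_t(R_t\in I_{S_t})\big)$ at depth $j\ge1$, and $V_t=4$ at the root.

Averaging these probabilities over $t$ turns them into probabilities for $R$. By (1), a node of depth $j$ in tree $i$ satisfies
$$\sum_tV_t(v)\le Cm_i\,(2^{-j}+\varepsilon_0+\kappa).$$

*Step 5: conclusion.* Apply Lemma 2 to both trees. After division by $m_i$, its right-hand side is at most
$$C\varepsilon_i\sum_jj2^{-j/2}+C(\varepsilon_0+\kappa)\sum_j\eta_j\le C\varepsilon+C\sqrt\varepsilon\,\kappa .$$
Let $A_1$ be the maximum of $\mathbb E[Y(a-\mathbf 1\{R\le\hat u_S(a)\})]$ over the leaves of the first tree. Let $A_2$ be the maximum of $\mathbb E[\sigma_S(\mathbf 1\{R\le u_S\}-u_S)]$ over the leaves of the second. Adding the two bounds and using (5) gives
$$A_1+A_2\le C\varepsilon+C\sqrt\varepsilon\,\kappa .$$
We have $A_1\ge0$ because $0$ is a leaf. We have $\kappa\le A_2+2^{-J_2}$ because distribution functions are monotone. For $\varepsilon$ small enough that $C\sqrt\varepsilon\le1/2$, it follows that $A_1+\kappa\le C\varepsilon$.

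Finally, any $c\in\mathcal C$ has a leaf $a$ with $\mathbb E|c-a|\le4^{-J_1}+\varepsilon_0$. By (3), $\mathbb E|u_S(c)-\hat u_S(a)|\le C\varepsilon$. Then (1) gives $\mathbb E[Y(c-c^R)]\le A_1+2\kappa+C\varepsilon\le C\varepsilon$. ∎

**Example: constraints on error rates.** Notions such as equalized odds involve the true positives of each group. They call for a bound on
$$\Delta_{\rm gr}(R)=\sup_{c\in\mathcal C}\sum_sp_s\big(\mathbb E[Y(c-c^R)\mid S=s]\big)_+ .$$
Theorem 2 covers this case too, and gives a guarantee of the type introduced by Hu et al. (2023). For a score $q$, let $\mathcal T$ be the set of rules that, in each group, are mixtures of the rules $\mathbf 1\{q>\theta\}$ and $\mathbf 1\{q\le\theta\}$, $\theta\in\mathbb R$. Let $\tilde Y\sim\mathrm{Bernoulli}(q)$ be a simulated label. Inside $\ell$, a classifier stands for its random decision.

**Corollary 1.** Let Assumption 1 hold and put $\varepsilon'=\sqrt{(d+K+\log(1/\delta))/n}$. From $5n$ examples one can learn a ranker $R$ and a score $q$ such that, with probability at least $1-\delta$, we have $\Delta_{\rm gr}(R)+\kappa(R)\le C\varepsilon'$ and the following.

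(a) For all $g\in\mathcal T$ and all $\ell:[K]\times\{0,1\}^2\to[-1,1]$,
$$|\mathbb E\ell(S,g,Y)-\mathbb E\ell(S,g,\tilde Y)|\le C\varepsilon'.$$

(b) For every $c\in\mathcal C$ there is $g\in\mathcal T$ such that, for all such $\ell$,
$$|\mathbb E\ell(S,g,Y)-\mathbb E\ell(S,c,Y)|\le C\varepsilon'.$$

Consider any objective and constraints of this form. Solving the simulated problem over $\mathcal T$, with the constraints relaxed by $C\varepsilon'$, gives a rule that is feasible up to $O(\varepsilon')$ and within $O(\varepsilon')$ of every feasible $c\in\mathcal C$.

*Proof.* Apply Theorem 2, with $N=n$, to the functions $c\,\mathbf 1\{S\in A\}$ and $(1-c)\mathbf 1\{S\in A\}$, where $c\in\mathcal C$ and $A\subset[K]$. This class satisfies Assumption 1 with $d+K+1$. Maximizing over $A$ bounds $\Delta_{\rm gr}$, both for $\mathcal C$ and for the complements of its members.

Let $q=\varphi_S(R)$ be the isotonic fit of Lemma 5 on $n$ fresh examples, with errors $a_s$. Every $g\in\mathcal T$ has $|\mathbb E[(Y-q)g\mid s]|\le2a_s$. In each group, $\ell$ is a bounded combination of $1$, $g$, $Y$ and $gY$, so (a) follows.

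For (b), let $g_u$ accept the top fraction $u$ of group $s$ according to $q$, randomizing ties. Then
$$\mathbb E[Yg_u\mid s]\ge\mathbb E[qg_u\mid s]-a_s\ge\mathbb E[q\mathbf 1\{R\le u\}\mid s]-k_s-a_s\ge\mathbb E[Y\mathbf 1\{R\le u\}\mid s]-k_s-2a_s .$$
Take $u=u_s(c)$. Both $g_u$ and $1-g_{1-u}$ have rate $u$. The first has at least the true positive mass of $c$ and the second at most that mass, up to errors whose $p$-weighted sum is at most $C\varepsilon'$. A mixture of the two matches $c$ up to the same errors. ∎

## 5 The demographic parity case

So far the user chooses one cutoff per group. Under demographic parity a common cutoff suffices, and the sensitive attribute can be hidden from the user. We measure the unfairness of a benchmark by
$$\mathcal U(c)=\sum_sp_s\big(u_s(c)-\mathbb Ec\big)_+,$$
which vanishes exactly when $c$ satisfies demographic parity.

**Theorem 3 (A fair omnipredictor).** Let Assumption 1 hold. From $3n$ labelled and $3N$ unlabelled examples one can learn a score $f$ with the following properties.

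(i) For every distribution, $f$ is independent of $S$ when probability is taken over both the training data and the test point.

Moreover, with probability at least $1-\delta$ over the training data:

(ii) $\sum_sp_s\sup_\theta|\mathbb P(f>\theta\mid S=s)-\mathbb P(f>\theta)|\le C\varepsilon$;

(iii) $|\mathbb E[(Y-f)\mathbf 1\{f>\theta\}]|\le C\varepsilon$ for all $\theta\in\mathbb R$;

(iv) $\mathbb E[(Y-\theta)c]\le\mathbb E(f-\theta)_++\mathcal U(c)+C\varepsilon$ for all $\theta\in[0,1]$ and $c\in\mathcal C$.

By (iii) and (iv), a user with cost $\theta$ who takes $f$ at face value does as well as the best fair member of $\mathcal C$, up to $C\varepsilon$. The exact parity in (i) comes from randomized ranks, a conformal device used for fairness by Chzhen and Schreuder (2022).

*Proof.* We may assume $\varepsilon\le1$. Let $R$ be given by Theorem 2. Let $\varphi$ be the isotonic fit of $Y$ on $R$ from $n$ fresh labelled examples, with all groups pooled.

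Draw ranks $R_i$ for the last $N$ unlabelled examples, and let $N_s$ be the number of them in group $s$. For a test point of group $s$ with rank $R$, and an independent uniform $U$, set
$$R'=\frac{\#\{i:S_i=s,\,R_i<R\}+U\,\big(1+\#\{i:S_i=s,\,R_i=R\}\big)}{N_s+1},\qquad f=\varphi(R').$$
Condition on the earlier samples and on the group memberships. By exchangeability, $R'$ is uniform whatever $s$ is. This proves (i).

Let $\hat F_s$ be the empirical distribution function of the ranks in group $s$. Then
$$|R'-R|\le e_s:=\frac{N_s\sup_u|\hat F_s(u)-u|+1}{N_s+1}\le1 .$$
With $b_s$ as in Lemma 4, we have $|N_s/N-p_s|\le b_s$ and $(N_s/N)\sup_u|\hat F_s(u)-u|\le2b_s+p_sk_s$. Hence
$$p_se_s\le3b_s+p_sk_s+1/N,$$
and $\mathbb Ee_S\le C\varepsilon$ with the required probability.

The event $\{f>\theta\}$ has the form $\{R'\in I\}$ for an initial interval $I$. Its probability in group $s$ is within $e_s+k_s$ of $|I|$, which gives (ii).

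By (1), every non-increasing $m:(0,1]\to[0,1]$ satisfies
$$\mathbb E|m(R')-m(R)|\le\sup_u\mathbb P(|R-u|\le e_S)\le C\varepsilon .$$
It therefore suffices to prove (iii) and (iv) with $\varphi(R)$ in place of $f$. Claim (iii) is then Lemma 5 with one group. For (iv), put $u=\mathbb Ec$. Theorem 2, inequality (1) and Lemma 5 give
$$\begin{aligned}\mathbb E[(Y-\theta)c]&\le\mathbb E[Yc^R]-\theta u+C\varepsilon\\&\le\mathbb E[(Y-\theta)\mathbf 1\{R\le u\}]+\mathcal U(c)+C\varepsilon\\&\le\mathbb E[(\varphi(R)-\theta)\mathbf 1\{R\le u\}]+\mathcal U(c)+C\varepsilon .\end{aligned}$$
The last expectation is at most $\mathbb E(\varphi(R)-\theta)_+$. ∎

**Examples: losses and non-decomposable measures.** For a loss $\ell:\mathcal A\times\{0,1\}\to[0,1]$, put $w(a)=\ell(a,0)-\ell(a,1)$. Let $a_\ell(v)$ be a minimizer of $\ell(a,0)-vw(a)$, assumed to exist. Let $g_u$ accept the top fraction $u$ of the population according to $f$, randomizing ties, and put $\Lambda(u)=\mathbb E[fg_u]$.

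**Corollary 2.** On the event of Theorem 3, the following hold simultaneously.

(a) Let $\ell$ be any such loss. Let $h(Z)\in\mathcal A$ be independent of $S$, with $\mathbf 1\{w(h)>t\}\in\mathcal C$ for all $t\in[-1,1]$. Then
$$\mathbb E\ell(a_\ell(f),Y)\le\mathbb E\ell(h,Y)+C\varepsilon.$$

(b) Let $\Psi:[0,1]^3\to\mathbb R$ be $L$-Lipschitz and non-decreasing in its first argument. Let $u^*$ maximize $\Psi(\Lambda(u),u,\mathbb Ef)$ over a set $B$ of allowed rates. Every $c\in\mathcal C$ with $\mathcal U(c)=0$ and $\mathbb Ec\in B$ satisfies
$$\Psi(\mathbb E[Yc],\mathbb Ec,\mathbb EY)\le\Psi(\mathbb E[Yg_{u^*}],u^*,\mathbb EY)+CL\varepsilon .$$

When $w$ is monotone, as it is for proper losses, part (a) covers the fair members of a real-valued class, with $d$ of the order of its pseudo-dimension. Part (b) covers the $\mathrm F_1$-score and the Jaccard index, with $L=O(1/\pi_0)$ when $\mathbb EY\ge\pi_0$.

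*Proof.* We have $\Lambda(u)=\min_{\theta\in[0,1]}\{\theta u+\mathbb E(f-\theta)_+\}$. Hence (iv) gives
$$\mathbb E[Yc]\le\Lambda(\mathbb Ec)+C\varepsilon\qquad\text{for all }c\in\mathcal C\text{ with }\mathcal U(c)=0.\tag{6}$$
By (iii), $|\mathbb E[(Y-f)m(f)]|\le C\varepsilon$ for every non-decreasing $m$ with values in $[-1,1]$. In particular, $|\mathbb E[Yg_u]-\Lambda(u)|\le C\varepsilon$ and $|\mathbb EY-\mathbb Ef|\le C\varepsilon$. Together with (6), this proves (b).

For (a), let $A$ have the law of $h$, coupled so that $w(A)$ is comonotone with $f$. Integrating (6) over the level sets of $w(h)$ gives $\mathbb E[Yw(h)]\le\mathbb E[fw(A)]+C\varepsilon$. Thus
$$\mathbb E\ell(h,Y)+C\varepsilon\ge\mathbb E[\ell(A,0)-fw(A)]\ge\mathbb E[\ell(a_\ell(f),0)-fw(a_\ell(f))].$$
The function $w\circ a_\ell$ is non-decreasing. So the right-hand side is within $C\varepsilon$ of $\mathbb E\ell(a_\ell(f),Y)$. ∎

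The first tree can have size exponential in $d$. For demographic parity, this can be avoided at almost no statistical cost.

**Proposition 1.** Suppose that an oracle maximizes $\sum_i\alpha_ic(z_i)$ over $\mathcal C$, for any real weights $\alpha_i$. Then Theorem 3 holds with $4n$ labelled and $4N$ unlabelled examples, and with $d+\log n$ in place of $d$, for a learner that runs in polynomial time and makes $O(\varepsilon^{-3})$ oracle calls.

*Proof.* Let $O_\theta(c)=\mathbb E[(Y-\theta)c]-\mathcal U(c)$. Estimate its first term from $n$ labelled examples and its second from $N$ unlabelled ones. By Lemma 3, (2), (3) and convexity, the estimate is within $C\varepsilon$ uniformly over $\theta$ and over the convex hull of $\mathcal C$. It equals
$$\min_{\lambda\in[0,1]^K}\Big\{\hat{\mathbb E}[(Y-\theta)c]-\sum_s\hat p_s\lambda_s\Big(\hat u_s(c)-\sum_r\hat p_r\hat u_r(c)\Big)\Big\}.$$
As in Agarwal et al. (2018), we solve this bilinear game by letting the oracle answer a no-regret player. Use online gradient descent for $\lambda$ in $L^2(\hat p)$, where the diameter and the gradients are bounded by one. After $O(\varepsilon^{-2})$ calls, the average answer $c_\theta$ maximizes the estimate up to $\varepsilon$.

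Do this on an $\varepsilon$-grid of values of $\theta$. Then apply Theorem 3, with fresh data, to the finite class formed by $0$ and the $c_\theta$. It has $O(\sqrt n)$ members. Since $O_\theta$ is $1$-Lipschitz in $\theta$, claim (iv) extends to all of $\mathcal C$.

The first tree now has polynomial size. The second need not be stored. Its leaf payoffs depend only on coordinate $S_t$, so by induction from the leaves its weights are products over the groups. It is therefore simulated by $K$ separate trees, each of size $O(1/\varepsilon_2)$. ∎

## 6 Optimality of the rates

None of the terms above can be removed. Write $\rho(m,n)=\min\{1,\sqrt{m/n}\}$. In this section, expectations include the training data.

**Theorem 4.** There is a universal $c_0>0$ such that, in each case below, every learner has a distribution on which the stated bound holds.

(a) Suppose that $\mathcal C$ is binary and shatters $2m$ points of one group. With $n$ labels and the law of $Z$ known, $\mathbb E[\Delta+\kappa]\ge c_0\rho(m,n)$.

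In the remaining cases, $\mathcal X=\{0,1\}$ and $\mathcal C=\{0,x,1-x\}$.

(b) With $N$ examples, even if all are labelled, $\mathbb E[\Delta+\kappa]\ge c_0\rho(K,N)$.

(c) With $n$ labels and the law of $Z$ known, $\mathbb E[\Delta_{\rm gr}+\kappa]\ge c_0\rho(K,n)$. The same bound holds for the expected value of $\sum_sp_s|\mathbb E[Y-q\mid s]|$, for any learned score $q$.

(d) Let $K\ge2$, and suppose that a learner using $N$ examples satisfies Theorem 3(i). Then $\mathbf 1\{f>1/2\}$ has error at least $c_0\rho(K,N)$ on a distribution where a fair member of $\mathcal C$ has error zero.

Parts (a) and (b) match Theorem 2. Part (c) matches the dependence on $K$ in Corollary 1, and shows that calibration within groups cannot achieve the label bound of Theorem 2. Part (d) matches the dependence on $K$ in Theorem 3. The dependence on $d$ in Corollary 1 and Theorem 3 is that of ordinary agnostic classification, which both contain as the case of one group. The proof is in Appendix A.

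## 7 Conclusion

We have determined the sample complexity of omniprediction under constraints on disjoint groups. Constraints on selection rates are paid for in unlabelled data only, whereas constraints on error rates need labels in every group. Under demographic parity, the published score can be fair at the same cost.

Some restrictions remain. Access to the sensitive attribute cannot be dropped in general, since optimal group-blind fair classifiers need not be nested (Divol and Gaucher, 2024). We also do not know whether the full guarantee of Theorem 2 can be obtained with polynomially many oracle calls.

## Appendix A. Proof of the lower bounds

We use Assouad's argument in the following form. Let $\sigma$ be uniform on $\{\pm1\}^m$. Suppose that flipping one coordinate changes the law of the data by a Kullback–Leibler divergence of at most $1/2$. By Pinsker's inequality, every statistic $T\in[-1,1]$ has $\mathbb E[\sigma_jT]\le1/2$, and every guess of $\sigma_j$ fails with probability at least $1/4$.

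For $\gamma\le1/8$, the divergence between the Bernoulli laws with means $1/2\pm\gamma$ is at most $18\gamma^2$. So the condition holds with $\gamma=\rho(m,n)/8$ whenever each of $n$ examples involves a given coordinate with probability $1/m$.

*(a)* Arrange the shattered points in pairs $z_{j,b}$, with $j\in[m]$ and $b=\pm1$. Let $Z$ be uniform on them, with $\mathbb P(Y=1\mid z_{j,b})=1/2+\gamma\sigma_jb$. The classifier $c_\sigma=\mathbf 1\{b=\sigma_j\}$ has rate $1/2$, and $\mathbb E[Yc_\sigma]=1/4+\gamma/2$.

Put $g(z)=\mathbb P(R\le1/2\mid z)$ and $T_j=g(z_{j,1})-g(z_{j,-1})$. Given the training data,
$$\mathbb E[Yg]\le\frac14+\frac\kappa2+\frac\gamma{2m}\sum_j\sigma_jT_j .$$
Averaging over $\sigma$ and the data gives $\mathbb E[\Delta+\kappa]\ge\gamma/4$.

*(b)* Let $S$ be uniform, let $X$ be Bernoulli with mean $u=1/2+\gamma\sigma_s$ in group $s$, and let $Y=X$. Take $\gamma=\rho(K,N)/8$.

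Fix a group, and let $F_x$ be the distribution function of $R$ at $(x,s)$. It is known to the learner. The deficit of the classifier $x$ in this group is $\Delta_s=u(1-F_1(u))$, and $\Delta\ge\sum_sp_s\Delta_s$. For all $t\in[0,1]$,
$$|uF_1(t)+(1-u)F_0(t)-t|\le k_s .$$
Taking $t=u$ gives $(1-u)F_0(u)\le k_s+\Delta_s$. Taking $t=1/4\le u$ then gives
$$\Big|F_1(1/4)-\frac1{4u}\Big|\le\frac{2k_s+\Delta_s}{u}\le6(k_s+\Delta_s).$$
The two possible values of $1/(4u)$ differ by at least $2\gamma$. So the left-hand side is at least $\gamma$ with probability at least $1/4$, and $\mathbb E[\Delta+\kappa]\ge\gamma/24$.

*(c)* Use the construction of (a) with $m=K$, the $j$-th pair being group $j$. In each group, $c_\sigma$ equals $x$ or $1-x$. Hence $\mathbb E[Y(c_\sigma-g)]\le2\Delta_{\rm gr}$, and $\mathbb E[2\Delta_{\rm gr}+\kappa]\ge\gamma/4$.

For the second claim, let $Y$ have mean $1/2+\gamma\sigma_s$ in group $s$. The statistic $\mathbb E[q\mid s]$ misses this mean by at least $\gamma$ with probability at least $1/4$.

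*(d)* Consider all laws with positive group probabilities, with $X\sim\mathrm{Bernoulli}(u_s)$ in group $s$ for some $u_s\in(0,1)$, and with $Y=X$. Fix $s\ne s'$, and add to the sample independent test points $X_s'$ and $X_{s'}'$ from these two groups. With $g=\mathbf 1\{f>1/2\}$, put
$$T=\big(g(X_s',s)-X_s'\big)-\big(g(X_{s'}',s')-X_{s'}'\big).$$
Exact parity gives $\mathbb ET=u_{s'}-u_s$ under all these laws.

The augmented sample follows a full-rank exponential family. The group sizes and the numbers of ones in each group therefore form a complete sufficient statistic. The difference $\bar X_{s'}-\bar X_s$ of the augmented group means is an unbiased function of it. By completeness, this difference is the conditional expectation of $T$ given the statistic.

Now take $S$ uniform and all $u_s=1/2$. Jensen's and Khintchine's inequalities give
$$\mathbb E|T|\ge\mathbb E|\bar X_{s'}-\bar X_s|\ge\mathbb E\big|\bar X_s-\tfrac12\big|\ge\mathbb E\frac1{\sqrt{12(N_s+1)}}\ge\frac1{\sqrt{12(N/K+1)}} .$$
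The left-hand side is at most the sum of the error rates of $g$ in the two groups. Averaging over pairs of groups proves the claim, since the classifier $x$ is fair and has error zero. ∎

## Appendix B. Auxiliary results

The first lemma is the standard combination of Dudley's entropy bound and McDiarmid's inequality (see van der Vaart and Wellner, 1996; Boucheron et al., 2013).

**Lemma 3.** Let $\mathcal G$ be a class of $[-1,1]$-valued functions with $L^1(Q)$ nets of radius $r$ and size at most $(2/r)^D$, for all finitely supported $Q$ and all $r\in(0,1]$, where $D\ge1$. For $m$ i.i.d. examples, with probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}|\hat{\mathbb E}g-\mathbb Eg|\le C\sqrt{(D+\log(1/\delta))/m}.$$

In the next two lemmas, $R$ is a fixed ranker and $\hat{\mathbb E}$ is the average over $m$ independent copies of $(R,S,Y)$.

**Lemma 4.** Let $b_s$ be the supremum of $|(\hat{\mathbb E}-\mathbb E)[W\mathbf 1\{R\in I,S=s\}]|$ over initial intervals $I$ and $W\in\{1,Y\}$. With probability at least $1-\delta$,
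$$\sum_sb_s\le C\sqrt{(K+\log(1/\delta))/m}.$$

*Proof.* After symmetrization and sorting by rank, each supremum is $1/m$ times the maximum of a simple random walk, with at most one step per example of group $s$. Doob's inequality gives $\mathbb Eb_s\le C\sqrt{p_s/m}$, and $\sum_s\sqrt{p_s}\le\sqrt K$. Changing one example changes $\sum_sb_s$ by at most $2/m$, so McDiarmid's inequality concludes. ∎

**Lemma 5.** Let $\varphi_s$ be the non-increasing least squares fit of $Y$ on $R$ in group $s$, extended to a non-increasing step function from $(0,1]$ to $[0,1]$. Take $\varphi_s=0$ if the group is empty. With probability at least $1-\delta$, there are numbers $a_s$ with $\sum_sp_sa_s\le C\sqrt{(K+\log(1/\delta))/m}$ such that, for all $u$ and $\theta$,
$$\mathbb E[(Y-\varphi_s(R))\mathbf 1\{R\le u\}\mid s]\le a_s,\qquad\big|\mathbb E[(Y-\varphi_s(R))\mathbf 1\{\varphi_s(R)>\theta\}\mid s]\big|\le a_s .$$

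*Proof.* The fit is a projection onto the cone of non-increasing vectors. Its residuals have a non-positive inner product with every such vector, and they sum to zero on each level set of the fit. So the empirical versions of both claims hold with $a_s=0$.

Both integrands have the form $Y\mathbf 1_I(R)-(\varphi_s\mathbf 1_I)(R)$ for an initial interval $I$. The function $\varphi_s\mathbf 1_I$ is a mixture of indicators of initial intervals. Hence $a_s=2b_s/p_s$ works, and Lemma 4 applies. ∎
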